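# Self-Correction at a Fixed Bandwidth Recovers the True Conditional Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-correction recalibrates a survival model by composing each predicted cumulative distribution function (CDF) with a calibration map averaged over nearby covariate values. Existing guarantees remove the resulting smoothing error by shrinking the bandwidth. We prove that repetition alone removes it. For the Laplacian kernel at any fixed bandwidth and in any dimension, the uncensored population iterates converge to the true conditional CDF, uniformly in time and for almost every covariate value. The initial model may be any continuous distribution at finite Kullback–Leibler divergence from the truth. Neither the model nor the truth needs to be continuous in the covariates. Correcting a signed version of the observed time gives the same conclusion under covariate-dependent right censoring. With finite data, the iteration is consistent when stopped by validation. Global convergence fails for kernels that are not positive semidefinite.

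## 1 Introduction

A predicted survival curve is useful when its probabilities are correct for the individual who receives it. Distributional calibration, or D-calibration, checks these probabilities on average over a population (Haider et al., 2020). Errors in different groups can cancel in this average, so recent post-processing methods aim for calibration given the covariates (Qi et al., 2024).

Anonymous (2026) introduced *conditional self-correction* (CoSC) for this purpose. Its ideal form composes the predicted CDF at a covariate value $z$ with the exact calibration map at $z$. One such step recovers the truth without censoring, and repeated steps recover it under censoring. In practice, the exact map is replaced by a kernel average over other covariate values. The existing analysis controls this replacement for one step, using smoothness assumptions and a vanishing bandwidth. It leaves open whether repeating the kernel step helps and when the repetition should stop.

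We study the kernel iteration itself, with its bandwidth held fixed. This iteration is nonlinear, because each correction moves the probability levels at which later corrections act. Compositions of smooth corrections can create ever finer oscillations in $z$, which the kernel barely detects. The predictions could therefore become calibrated on every fixed subgroup while remaining far from the truth. Our main result rules this out.

This paper makes three contributions.

1. We show that the population CoSC step never decreases a kernel-weighted censored likelihood, and that its iterates become D-calibrated on every subgroup.
2. We prove global convergence to the true conditional CDF at every fixed bandwidth. This holds for CoSC without censoring and for a signed-time variant under censoring. We also show that the kernel must be positive semidefinite.
3. We give a stopping rule under which the empirical iteration is consistent, although it reuses one calibration sample and never shrinks its bandwidth.

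All proofs are in the appendices.

## 2 Related work

**Post-processing.** Kuleshov et al. (2018) recalibrate a CDF using the distribution of its probability integral transform (PIT). Covariate-dependent versions include Dey et al. (2022), Kock et al. (2024), and CoSC. The consistency arguments we know for such methods require a consistent estimate of the pointwise calibration map. The conditional Kaplan–Meier estimator (Beran, 1981) likewise uses shrinking neighborhoods. CoSC treats censoring through the self-consistency principle of Efron (1967), whose iteration without covariates is studied by Bacak (2026).

**Iterated smoothing.** Repeatedly smoothing regression residuals reduces bias (Bühlmann & Yu, 2003; Di Marzio & Taylor, 2008). Cornillon et al. (2014) identify the role of positive definite kernels, and Proposition 2 is a nonlinear counterpart of their observation. These iterations are linear, so they can be analyzed spectrally. The convergence proof for projection pursuit regression (Jones, 1987) also relies on corrections being added rather than composed. Ruppert & Cline (1994) compose a fixed number of estimated PITs for density estimation, with vanishing bandwidths. We know of no earlier global convergence theorem for composed, covariate-dependent corrections at a fixed bandwidth.

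**Transport dynamics.** Related iterations include Gaussianization (Chen & Gopinath, 2000) and maximum mean discrepancy flows (Arbel et al., 2019). Our likelihood inequality combines the EM inequality (Dempster et al., 1977) with a Jensen argument familiar from smoothed likelihood (Eggermont & LaRiccia, 1995). El Hajj & Monneau (2010) use a similar entropy for finite hyperbolic systems. Our energy inequality is an instance of the concave–convex procedure (Yuille & Rangarajan, 2003). The main proof also draws on Lipschitz truncation (Acerbi & Fusco, 1984) and martingale approximation (Gordin, 1969).

## 3 Background on self-correction

### 3.1 Survival data and D-calibration

Let $T$ be an event time, $C$ a censoring time, and $Z\in\mathbb R^d$ a covariate with law $\mu$. We observe $Z$, $Y=\min(T,C)$, and $\delta=\mathbb I(T\le C)$. The conditional CDF of $T$ is $F_z$. Without censoring, $T$ may be any real-valued outcome. Put

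$$q(x;u,\delta)=\mathbb I(u\le x)\Big\{\delta+(1-\delta)\frac{x-u}{1-u}\Big\},\qquad x\in[0,1].$$

For a model $F^{(k)}$, the PIT value and the pointwise calibration map are

$$U_k=F^{(k)}_Z(Y),\qquad R^{(k)}_z(x)=\mathbb E[q(x;U_k,\delta)\mid Z=z].$$

The model is conditionally D-calibrated when $R^{(k)}_z$ is the identity for almost every $z$. If there is no censoring and $U_k$ has no conditional atoms, then

$$R^{(k)}_z\big(F^{(k)}_z(t)\big)=F_z(t). \tag{1}$$

### 3.2 The kernel iteration

Fix a bandwidth $h>0$, and let $K(z)=\exp(-\|z\|_2/h)$ be the Laplacian kernel used by CoSC. Write $N=K*\mu$. Starting from a fitted model $F^{(0)}$, the population iteration is

$$H^{(k)}_z(x)=\frac{1}{N(z)}\int K(z-z')R^{(k)}_{z'}(x)\,\mu(dz'),\qquad F^{(k+1)}_z=H^{(k)}_z\circ F^{(k)}_z. \tag{2}$$

### 3.3 Assumptions

Let $\pi$ be the probability measure proportional to $N(z)\mu(dz)$. Let $P_z$ be the conditional law of $(Y,\delta)$, and let $P^{(k)}_z$ be the law obtained by replacing $F_z$ with $F^{(k)}_z$. Define

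$$\mathrm{KL}_k=\int \mathrm{KL}\big(P_z\,\|\,P^{(k)}_z\big)\,\pi(dz).$$

All functions are jointly measurable. We use the following assumptions.

**A.1.** $T$ and $C$ are independent given $Z$, and $\mu$ has compact support.

**A.2.** Each $F^{(0)}_z$ is a continuous CDF, and $\mathrm{KL}_0<\infty$.

**A.3.** For $\mu$-almost every $z$, either $z$ is an atom of $\mu$, or $\mu$ has a positive Hölder continuous density near $z$.

Under A.1, $d\pi/d\mu$ is bounded above and away from zero. Thus $\mathbb E\,\mathrm{KL}(F_Z\|F^{(0)}_Z)<\infty$ implies $\mathrm{KL}_0<\infty$. Assumption A.3 concerns only the covariate distribution.

## 4 Convergence at a fixed bandwidth

### 4.1 Likelihood and subgroup calibration

**Proposition 1.** *Under A.1 and A.2, the following hold for every $h>0$ and every censoring distribution.*

*(a) $\mathrm{KL}_k-\mathrm{KL}_{k+1}\ge\int \mathrm{KL}(H^{(k)}_z\,\|\,\mathrm{Unif}[0,1])\,\pi(dz)$.*

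*(b) For every measurable $B$ with $\mu(B)>0$,*

$$\sup_x\big|\mathbb E[q(x;U_k,\delta)\mid Z\in B]-x\big|\to0 .$$

*(c) If $z$ is an atom of $\mu$ and $\mathbb P(Y>\tau\mid Z=z)>0$, then $F^{(k)}_z\to F_z$ uniformly on $[0,\tau]$.*

By (a), one of the first $k$ iterates has kernel-averaged calibration error, measured by the right-hand side, at most $\mathrm{KL}_0/k$. Part (b) gives only weak convergence in $z$. A persistent error such as $R^{(k)}_z(x)-x=\frac12x(1-x)\sin(kz_1)$ would be compatible with it.

### 4.2 Recovery of the conditional distribution

**Theorem 1 (Uncensored case).** *Suppose that there is no censoring and that A.1–A.3 hold. For every $d\ge1$ and every fixed $h>0$, the iterates (2) satisfy*

$$\sup_t\big|F^{(k)}_z(t)-F_z(t)\big|\longrightarrow0\qquad\text{for }\mu\text{-almost every }z.$$

The proof, in Appendix B, follows the PIT value $U_k$ of one individual. Iterations of order $2^{j(d+1)}$ act mainly at distance $2^{-j}$ in covariate space. Two monotone quantities show that the displacements at these successive scales are square summable. This alone does not imply convergence. We use conservation of probability to show that, up to absolutely summable errors, the displacements come from martingale differences in the binary digits of $Z$. The errors may depend on all of these digits. A stability lemma for increasing maps shows that they still cannot prevent convergence.

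**Dimension reduction.** CoSC can also compute its weights from a projection $\tilde Z$ of $Z$. If the law of $\tilde Z$ satisfies A.3, Theorem 1 applies with covariate $\tilde Z$ and outcome $U_0$. The composed maps then converge to the CDF of $U_0$ given $\tilde Z$. Iteration thus removes the smoothing error and leaves exactly the projection error.

### 4.3 Recovery under censoring

The signed time $T^*=(2\delta-1)Y$ is fully observed and encodes $(Y,\delta)$. Let $\Phi_z$ be its conditional CDF. Combine $F^{(0)}$ with any continuous working model for $C$, which may ignore the covariates, to obtain an initial CDF $\Phi^{(0)}_z$ for $T^*$. Apply the uncensored iteration to obtain $\Phi^{(k)}_z$, and report

$$\tilde F^{(k)}_z(t)=1-\exp\Big\{-\int_0^t\frac{d\Phi^{(k)}_z(u)}{1-\Phi^{(k)}_z(u)+\Phi^{(k)}_z(-u)}\Big\}. \tag{3}$$

At $k=0$, this returns the fitted model wherever the denominator is positive.

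**Theorem 2 (Censored case).** *Suppose that A.1 and A.3 hold, that each $\Phi^{(0)}_z$ is continuous, and that $\mathbb E\,\mathrm{KL}(\Phi_Z\|\Phi^{(0)}_Z)<\infty$. For every fixed $h>0$ and $\mu$-almost every $z$,*

$$\sup_{0\le t\le\tau}\big|\tilde F^{(k)}_z(t)-F_z(t)\big|\to0\qquad\text{whenever }\mathbb P(Y>\tau\mid Z=z)>0 .$$

The censoring distribution may depend on $z$ in an unknown and discontinuous way.

### 4.4 The role of the kernel

**Proposition 2.** *Suppose that there is no censoring and that each $F_z$ is continuous. Replace $K$ by a bounded, symmetric, nonnegative kernel that is positive near the origin. Assume that*

$$\iint K(z-z')\psi(z)\psi(z')\,\mu(dz)\mu(dz')<0$$

*for some bounded $\psi$. Then there are initial models, with likelihood ratio to the truth uniformly as close to one as desired, for which*

$$\inf_k\mathbb E\sup_t|F^{(k)}_Z(t)-F_Z(t)|>0.$$

The box and Epanechnikov kernels have Fourier transforms that take negative values. Proposition 2 therefore applies to them at all sufficiently small bandwidths, whenever $\mu$ has a density bounded below on some ball.

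## 5 Finite samples

Given $n$ independent calibration observations and $\hat F^{(0)}=F^{(0)}$, the uncensored empirical iteration is

$$\hat H^{(k)}_z(x)=\frac{\sum_iK(z-Z_i)\,\mathbb I\big(\hat F^{(k)}_{Z_i}(T_i)\le x\big)}{\sum_iK(z-Z_i)},\qquad \hat F^{(k+1)}_z=\hat H^{(k)}_z\circ\hat F^{(k)}_z .$$

Every step uses the same observations. Fix a positive probability density $p$ on $\mathbb R$. On $n$ further observations, choose $\hat k\in\{0,\dots,n\}$ to minimize the average Brier score $\int\{\hat F^{(k)}_Z(t)-\mathbb I(T\le t)\}^2p(t)\,dt$.

**Theorem 3.** *Under the assumptions of Theorem 1, for every fixed $h>0$,*

$$\int\sup_t\big|\hat F^{(\hat k)}_z(t)-F_z(t)\big|\,\mu(dz)\to0\quad\text{in probability as }n\to\infty.$$

Under the assumptions of Theorem 2, this applies to the signed time. Formula (3) then gives a consistent survival curve.

## 6 Conclusion

Kernel self-correction does not need a vanishing bandwidth or an accurate starting point. With the Laplacian kernel, repetition resolves the conditional distribution at every covariate scale, and the number of steps can serve as the only tuning parameter.

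Three questions remain open. First, for the original censored update with continuous covariates, we prove calibration on every subgroup but not recovery of the truth. Theorem 2 obtains recovery through the signed time. Second, our proof uses the polynomial decay of the kernel's Fourier transform and does not cover the Gaussian kernel. Third, Theorems 1–3 give no rates.

# Appendix

## A Two monotone quantities

Put $s=(d+1)/2$ and $\varphi(a)=\min(a,a^2)$ for $a\ge0$. The function $\varphi$ is within a factor of two of a convex function, and $\varphi(ca)\le c^2\varphi(a)$ for $c\ge1$. Jensen's inequality therefore applies to it up to constants. Constants hidden in $\lesssim$, $\asymp$, and $O(\cdot)$ never depend on iteration or scale indices.

Let $\mathcal H^s$ denote the $L^2$ Sobolev space. For a finite signed measure $\nu$, put $\|\nu\|_K^2=\iint K(z-z')\,\nu(dz)\nu(dz')$. The Fourier transform of $K$ is a multiple of $(1+h^2\|\xi\|^2)^{-s}$. Hence

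$$\|\nu\|_{\mathcal H^{-s}}\asymp\|K*\nu\|_{\mathcal H^s}\asymp\|\nu\|_K,\qquad \|K*\nu\|_{C^{1/2}}\lesssim\|\nu\|_K. \tag{4}$$

### A.1 The likelihood inequality

**Lemma 1.** *Let $r\ge0$ be $\mu$-integrable, $\bar r=K*(r\mu)/N$, and $a=\|(r-1)\mu\|_K$. Then $\mathcal G=\mathbb E_\pi[r\log\bar r-r+1]$ satisfies*

$$\mathcal G\ge\mathbb E_\pi[\bar r\log\bar r-\bar r+1]\qquad\text{and}\qquad\mathcal G\gtrsim\varphi(a).$$

*Proof.* The kernel is a scale mixture of Gaussians, each of which is the convolution square of a Gaussian. Thus $K(z-z')=\int\phi_\omega(z)\phi_\omega(z')\,\Lambda(d\omega)$ with $\phi_\omega>0$. Give $(Z,\Omega,Z')$ the law proportional to $\phi_\omega(z)\phi_\omega(z')\,\mu(dz)\Lambda(d\omega)\mu(dz')$. Then $Z$ and $Z'$ have law $\pi$ and are independent and identically distributed given $\Omega$.

With $r_\Omega=\mathbb E[r(Z)\mid\Omega]$, we have $\bar r(Z)=\mathbb E[r_\Omega\mid Z]$. Two applications of Jensen's inequality give

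$$\mathbb E[r\log\bar r]\ge\mathbb E[r(Z)\log r_\Omega]=\mathbb E[r_\Omega\log r_\Omega]\ge\mathbb E[\bar r\log\bar r].$$

Since $\mathbb E_\pi r=\mathbb E_\pi\bar r$, the first claim follows. It implies $\mathcal G\gtrsim\varphi(\|w\|_1)$, where $w=\bar r-1$ and norms are taken under $\pi$.

By (4), $w$ has $C^{1/2}$ norm $O(a)$ on the compact support of $\pi$. Balls of a fixed radius centered in this support have uniformly positive mass. Hence $\|w\|_\infty\le a/8+c_1\|w\|_1$ for a constant $c_1$. If $c_1\|w\|_1\ge a/8$, the second claim follows.

Otherwise $\|w\|_\infty\le a/4$. Since $N\le1$,

$$a^2\le\mathbb E_\pi[(r-1)w]\le(2+a/4)\,a/4.$$

Thus $a<1$ and $\mathbb E_\pi r\le2$. Using $\log(1+w)\ge w-w^2$ gives $\mathcal G\ge\mathbb E_\pi[(r-1)w]-\mathbb E_\pi[rw^2]\ge 7a^2/8$. ∎

### A.2 Proof of Proposition 1

Suppose inductively that $F^{(k)}_z$ is continuous and $\mathrm{KL}_k<\infty$. Then $P_z\ll P^{(k)}_z$ for almost every $z$. Consequently $U_k$ has a conditional subdensity on $\{\delta=1\}$, and $U_k<1$ on $\{\delta=0\}$. It follows that $R^{(k)}_z$ has a probability density $r_z(x)$, and that $H_z=H^{(k)}_z$ has density $\bar r_z(x)$.

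The log likelihood ratio of $P^{(k+1)}_z$ to $P^{(k)}_z$ is

$$\delta\log\bar r_z(U_k)+(1-\delta)\log\frac{1-H_z(U_k)}{1-U_k}.$$

By Jensen's inequality, the second logarithm is at least the average of $\log\bar r_z$ over $[U_k,1]$. The negative part of the resulting lower bound is integrable, because $\bar r_z(x)\gtrsim\mathbb E_\pi r_Z(x)$ gives $\mathbb E_\pi\int r_Z/\bar r_Z\,dx<\infty$. Taking expectations yields

$$\mathrm{KL}_k-\mathrm{KL}_{k+1}\ge\int_0^1\mathbb E_\pi[r_Z\log\bar r_Z-r_Z+1]\,dx .$$

Lemma 1 now proves (a) and continues the induction.

Define the signed measure $\rho_k(x)=(r_z(x)-1)\mu(dz)$ and put $a_k(x)=\|\rho_k(x)\|_K$. Both are set to zero outside $[0,1]$. Lemma 1 also gives

$$\sum_k\int\varphi(a_k)\,dx<\infty,\qquad\text{and hence}\qquad\sum_k\|a_k\|_1^2<\infty. \tag{5}$$

For any smooth compactly supported $\psi$, the bound (4) gives

$$\int|\rho_k(x)(B)|\,dx\le2\|\mathbb I_B-\psi\|_{L^1(\mu)}+O\big(\|\psi\|_{\mathcal H^s}\|a_k\|_1\big).$$

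Let $k\to\infty$ and then let $\psi$ approximate $\mathbb I_B$. This proves (b).

For (c), write $\hat S=1-F^{(k)}_z$ and $e=F^{(k)}_z-F_z$. Conditional independence gives, for $t\le\tau$,

$$b(t):=F^{(k)}_z(t)-R^{(k)}_z(F^{(k)}_z(t))=\mathbb E\Big[e(t\wedge C)\frac{\hat S(t)}{\hat S(t\wedge C)}\,\Big|\,Z=z\Big].$$

Let $t_0$ be the last zero of the continuous function $e$ in $[0,t]$. Then $b(t)-b(t_0)\hat S(t)/\hat S(t_0)$ equals the same expectation restricted to $\{C>t_0\}$, where its integrand has constant sign. Thus $|e(t)|\,\mathbb P(C\ge t\mid Z=z)\le2\sup|b|$. The right side tends to zero by (b) with $B=\{z\}$. ∎

### A.3 The energy inequality and Proposition 2

Let $(Z,Z')$ have law proportional to $K(z-z')\mu(dz)\mu(dz')$. Define

$$\mathcal E_k=\int_0^1\mathbb E\big[(R^{(k)}_Z(x)-x)(R^{(k)}_{Z'}(x)-x)\big]\,dx,\qquad D_k=U_{k+1}-U_k.$$

**Lemma 2.** *Suppose that there is no censoring and that $U_0$ has a conditional density. For every bounded, symmetric, nonnegative kernel that is positive near the origin, $\mathcal E_k-\mathcal E_{k+1}\ge\mathbb E_\pi D_k^2$.*

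*Proof.* Positivity near the origin implies $\bar r_z(x)>0$ almost everywhere on $\{r_z(x)>0\}$. By induction, every $U_k$ has a conditional density.

Draw outcomes independently given $(Z,Z')$, with PIT values $U_k$ and $U_k'$. Integration in $x$ gives

$$\mathcal E_k=\tfrac13+\mathbb EU_k^2-\mathbb E\max(U_k,U_k').$$

Also $U_{k+1}=\mathbb P(U_k'<U_k\mid Z,T)$. By symmetry,

$$\mathbb E\max(U_k,U_k')=2\,\mathbb E[U_kU_{k+1}],$$

$$\mathbb E\max(U_{k+1},U_{k+1}')\ge2\,\mathbb E[U_{k+1}\mathbb I(U_k'<U_k)]=2\,\mathbb EU_{k+1}^2.$$

Subtracting the two expressions for the energy proves the claim. ∎

For the Laplacian kernel, $0\le\mathcal E_k\lesssim\|a_k\|_1^2$. Summation by parts and (5) therefore give

$$\sum_kk\,\mathbb ED_k^2\lesssim\sum_k\mathcal E_k<\infty. \tag{6}$$

To prove Proposition 2, take $R^{(0)}_z(x)=x+\epsilon\psi(z)x(1-x)$ with $\epsilon$ small, and put $F^{(0)}_z=(R^{(0)}_z)^{-1}\circ F_z$. Then $\mathcal E_k\le\mathcal E_0<0$. By (1) and Cauchy–Schwarz, $\mathbb E_\pi\sup_t|F^{(k)}_Z-F_Z|^2\ge|\mathcal E_0|$ for every $k$. Since $d\pi/d\mu$ is bounded, the claim follows. ∎

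## B Proof of Theorem 1

At atoms of $\mu$, the theorem follows from (1) and Proposition 1(b).

Now fix a dyadic cube $Q$ such that, near its closure, $\mu$ has a density $f$ that is bounded away from zero and Hölder continuous with exponent $\theta\in(0,1/4]$. Countably many such cubes cover the remaining mass. We first show that $U_k$ converges almost surely on $\{Z\in Q\}$.

Put $e_k(x)=\int_0^x\rho_k(y)\,dy$ and $v_k(\cdot,x)=K*e_k(x)$. Both vanish for $x\notin[0,1]$, and

$$D_k=v_k(Z,U_k)/N(Z),\qquad \partial_xv_k(\cdot,x)=K*\rho_k(x).$$

We use the scales

$$L_j=2^{j(d+1)}=4^{js},\qquad I_j=\{k:L_{j-1}\le k\le L_{j+1}\},\qquad\lambda_j=L_j^{-3/4}.$$

Let $\eta_j$ be a fixed smooth probability density on $[-1,1]$, rescaled to $[-\lambda_j,\lambda_j]$. Convolution with $\eta_j$ always acts on $x$.

Level-$j$ dyadic cubes have side $2^{-j}$. Throughout, $j\ge j_0$, where $j_0\ge1$ is large enough that $Q$ is a union of level-$j_0$ cubes $B$ whose dilates $5B$ lie in the neighborhood above.

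### B.1 Local norms and envelopes

For a level-$j$ cube $B$ with center $z_B$, write $u^B(y)=u(z_B+2^{-j}y)$. Let $\|u\|_B$ be the norm of $u^B$ in $\mathcal H^s((-2,2)^d)$, and let $|u|_B$ be its top-order Sobolev–Slobodeckij seminorm. For a measure $\nu$, define

$$\|\nu\|_B^*=\sup\Big\{|B|^{-1}\Big|\int\psi\,d\nu\Big|:\operatorname{supp}\psi\subset3B,\ \|\psi^B\|_{\mathcal H^s(\mathbb R^d)}\le1\Big\}.$$

Since $s-d/2=1/2$, the space $\mathcal H^s$ is an algebra and embeds in $C^{1/2}$. The Bramble–Hilbert lemma (Dupont & Scott, 1980) states that $\inf_p\|u-p\|_B\lesssim|u|_B$, where $p$ ranges over polynomials of degree less than $s$. It implies

$$\|u\|_B^2\lesssim|u|_B^2+|B|^{-1}\int_Bu^2. \tag{7}$$

Scaling and bounded overlap give

$$\sum_B|B|\,|u|_B^2\lesssim L_j^{-1}\|u\|_{\mathcal H^s}^2,\qquad\sum_B|B|\,(\|\nu\|_B^*)^2\lesssim L_j\|\nu\|_{\mathcal H^{-s}}^2. \tag{8}$$

For the second bound, test $\nu$ against $\sum_B\|\nu\|_B^*\psi_B$, where each $\psi_B$ nearly attains its supremum.

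An *envelope* is an array $g=(g_{j,k}(z,x))$ of nonnegative functions, indexed by $j\ge j_0$ and $k\in I_j$. Each $g_{j,k}$ is constant in $z$ on the level-$j$ cubes of $Q$ and vanishes for $x\notin[-1,2]$. Write

$$\langle g\rangle=\sum_jL_j^{-1}\sum_{k\in I_j}\int_Q\int g_{j,k}\,dx\,dz,\qquad\bar g=\int g\,dx.$$

We call $g$ *small* if $\langle\varphi(g)\rangle<\infty$, and *negligible* if $\langle g\rangle<\infty$. A negligible envelope and its square root are both small. By Jensen's inequality, smallness is preserved by finite sums, constant multiples, convolution with $\eta_j$, and the map $g\mapsto\bar g\,\mathbb I_{[0,1]}(x)$.

A sufficient condition for smallness is

$$\|g_{j,k}(\cdot,x)\|_{L^2(Q)}\lesssim L_j^{1/2}(a_k+\eta_j*a_k)(x). \tag{9}$$

Indeed, an $L^2(Q)$ bound of $L_j^{1/2}a$ gives $\int_Q\varphi(g)\,dz\lesssim\min(L_ja^2,L_j^{1/2}a)\le L_j\varphi(a)$, and (5) applies.

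By (4), (8), and (9), the envelopes with values

$$g_1=\sum_{B'\subset3B}\|\rho_k(x)\|^*_{B'},\qquad g_2=L_j\,|\partial_xv_k(\cdot,x)|_B$$

on $B$ are small. Here $B'$ ranges over level-$j$ cubes. Testing $\rho_k(x)$ against smooth cutoffs shows that

$$\mathbb P(Z\in3B,\ U_k\in dx)\lesssim|B|\,(1+g_1)\,dx. \tag{10}$$

Let $M$ be the centered Hardy–Littlewood maximal operator in $x$. Define

$$\mathcal Mg_{j,k}(z,x)=\sup_{r\ge1/L_j}\frac1{L_jr^2}\sum_{l\in I_j,\,|l-k|\le L_jr}\ \int_{|y-x|\le r}g_{j,l}(z,y)\,dy,$$

and put $g^*=g+Mg+\mathcal Mg+\bar g$.

**Lemma 3.** *Let $g$ be small and $b$ negligible. Evaluate them at $(Z,U_k)$, and define $\alpha_j\ge0$ by*

$$\alpha_j^2=L_j^{-1}\sum_{k\in I_j}\Big\{(g^*_{j,k}\wedge1)^2+(b_{j,k}\wedge1)+\varphi(\bar g_{j,k})+L_j^2D_k^2\Big\}.$$

*Then $\sum_j\alpha_j^2<\infty$ almost surely on $\{Z\in Q\}$.*

*Proof.* The operator $\mathcal M$ is dominated by a multiple of the maximal operator on the doubling space $(L_j^{-1}\mathbb Z)\times\mathbb R$. Thus $M$ and $\mathcal M$ are bounded on $L^2$ and of weak type $(1,1)$, uniformly in $j$.

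Apply the $L^2$ bound to $g\mathbb I(g\le1)$ and the weak bound to $g\mathbb I(g>1)$. Since $\int(u\wedge1)^2=\int_0^12t\,|\{u>t\}|\,dt$, we obtain

$$\langle(g^*\wedge1)^2\mathbb I_{[0,1]}\rangle\lesssim\langle\varphi(g)\rangle.$$

Any function $0\le u\le1$ satisfies $u(1+g_1)\le2u+\varphi(g_1)$. By (10), the first two terms in $\sum_j\alpha_j^2$ therefore have finite expectation. The third has finite expectation by Jensen's inequality, and the fourth by (6). ∎

### B.2 Conservation of probability

Fix $\kappa\in C_c^\infty((-1,1)^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $S_j$ be convolution in $z$ with $\kappa_j=2^{jd}\kappa(2^j\cdot)$. Define the smoothed calibration error

$$A_{j,k}=S_j(\eta_j*e_k).$$

The next lemma shows that the smooth part of the velocity is nearly a difference in $k$.

**Lemma 4.** *There are a small envelope $g$, a negligible envelope $b\le g$, and $\epsilon\in(0,1)$ such that, for $z\in Q$,*

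$$|\partial_xA_{j,k}|+L_j|A_{j,k+1}-A_{j,k}|+L_j|\partial_x(v_k-S_jv_k)|\le g. \tag{11}$$

*Moreover, wherever $x\in[0,1]$ and $g\le\epsilon$,*

$$\Big|A_{j,k+1}-A_{j,k}+\frac fN\,S_jv_k\Big|\lesssim\frac{g^2+b}{L_j}. \tag{12}$$

*Proof.* Let $\Gamma_j$ be the CDF of $\eta_j$. Then

$$(A_{j,k+1}-A_{j,k})(z,x)=\mathbb E\big[\kappa_j(z-Z)\{\Gamma_j(x-U_{k+1})-\Gamma_j(x-U_k)\}\big].$$

Write the expression in braces as $-\eta_j(x-U_k)D_k+\xi(x)$. Taylor's formula gives $\int|\xi|\lesssim D_k^2/\lambda_j$. Put $\omega=\int_{|y-U_k|\le\lambda_j}a_k(y)\,dy$, and define on $B$

$$b(x)=\frac{L_j}{|B|}\,\mathbb E\big[|\xi(x)|+\eta_j(x-U_k)(2^{-j}|D_k|+\omega);\ Z\in3B\big].$$

*The envelope $b$ is negligible.* Testing $\rho_k(x)$ against a cutoff equal to one on the support of $\mu$ shows that $U_k$ has density $1+O(a_k)$. Splitting $a_k$ at height one gives

$$\mathbb E\omega\lesssim\lambda_j\|a_k\|_1+\int\varphi(a_k).$$

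By (5), (6), and Cauchy–Schwarz,

$$\sum_{k\in I_j}\big\{\lambda_j^{-1}\mathbb ED_k^2+2^{-j}\mathbb E|D_k|+\lambda_j\|a_k\|_1\big\}\lesssim L_j^{-1/4}+2^{-j}.$$

These bounds are summable in $j$, so $\langle b\rangle<\infty$.

*Proof of (11).* Define envelopes by

$$g_3(y)\,dy=\frac{L_j}{|B|}\mathbb E[|D_k|;Z\in3B,U_k\in dy],\qquad b'(y)\,dy=\frac{L_j^2}{|B|}\mathbb E[D_k^2;Z\in3B,U_k\in dy].$$

By (6), $b'$ is negligible. By (10) and Cauchy–Schwarz,

$$g_3\lesssim\sqrt{(1+g_1)b'}\le\sqrt{b'}+g_1+b',$$

so $g_3$ is small. The three terms of (11) are bounded by multiples of $\eta_j*g_1$, $\eta_j*g_3+b$, and $g_2$, respectively. The last bound uses the Bramble–Hilbert lemma and the fact that $S_j$ preserves polynomials of degree less than $s$.

*Proof of (12).* Fix $z\in B$ and $x\in[0,1]$. Put $u=L_jv_k(\cdot,x)$ and $\sigma(dz')=\mathbb E[\eta_j(x-U_k);Z\in dz']$. Since $N$ is Lipschitz and $|\partial_xv_k|\lesssim a_k$,

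$$L_j(A_{j,k+1}-A_{j,k})(z,x)=-\frac{S_j(u\sigma)(z)}{N(z)}+O(b), \tag{13}$$

$$\ell:=\frac1{|B|}\int_{3B}|u|\,d\sigma\lesssim\eta_j*g_3+b.$$

For $\lambda_j\le x\le1-\lambda_j$, we have $\sigma=\mu+\eta_j*\rho_k(x)$. Hence $\|\sigma-f(z)\,dz'\|_B^*\lesssim g_4$, where

$$g_4=\eta_j*g_1+2^{-j\theta}\mathbb I_{[0,1]}(x)+\mathbb I_{[0,\lambda_j]\cup[1-\lambda_j,1]}(x)$$

is small. Test this bound against $\kappa_j(z-\cdot)u$, and then against $u^2$ times a nonnegative cutoff equal to one on $B$. The algebra property gives

$$S_j(u\sigma)(z)=f(z)S_ju(z)+O(g_4\|u\|_B), \tag{14}$$

$$|B|^{-1}\int_Bu^2\lesssim\ell\,\|u\|_B+g_4\|u\|_B^2.$$

If $g_4$ is below a sufficiently small constant, the last term can be absorbed using (7). This yields

$$\|u\|_B\lesssim|u|_B+\ell\lesssim\bar g_2+\eta_j*g_3+b.$$

Take $g$ to be a large multiple of the sum of the envelopes appearing in these bounds. Then (11) holds, and (13) and (14) give (12). ∎

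Lemma 4 remains true when $g$ is enlarged.

### B.3 Decomposition by covariate scale

Let $\chi_j(k)$ be the piecewise linear function that equals one at $L_j$ and vanishes outside $(L_{j-1},L_{j+1})$. Write $\nabla\chi_j(k)=\chi_j(k)-\chi_j(k-1)$, which is $O(1/L_j)$. For $z\in Q$, define

$$w_{j,k}=L_j\Big\{\chi_j(k)\frac{v_k-S_jv_k}{N}+\nabla\chi_j(k)\frac{A_{j,k}}{f}\Big\}.$$

Let $\Pi_m$ denote Lebesgue averaging in $z$ over level-$m$ cubes. Put $\Delta_{j_0}=\Pi_{j_0}$ and $\Delta_m=\Pi_m-\Pi_{m-1}$ for $m>j_0$. Since $w_{j,k}$ is continuous in $z$, it equals $\sum_m\Delta_mw_{j,k}$.

**Lemma 5.** *With $\beta=\theta/4$, the small envelope $g$ can be enlarged so that*

$$|\partial_x\Delta_mw_{j,k}|\le2^{-\beta|m-j|}g_{j,k}\qquad(m\ge j_0). \tag{15}$$

*Proof.* Up to bounded scalar factors, $\partial_xw_{j,k}$ is a sum of two products $cu$. Here $c$ is $1/N$ or $1/f$, and $u$ is $L_j(I-S_j)\partial_xv_k$ or $S_j(\eta_j*\rho_k)$.

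On each level-$j$ cube, the rescaled $C^{1/2}$ norm of $u$ is $O(g_2+\eta_j*g_1)$. Since $c$ is Hölder continuous with exponent $\theta$, this proves (15) for $m>j$.

For $m\le j$, put $a=L_j^{1/2}(a_k+\eta_j*a_k)(x)$. The function $\hat\kappa$ decays rapidly, and $|1-\hat\kappa(\xi)|\lesssim\min(1,\|\xi\|^{s+1/4})$. Thus (4) gives

$$\|u\|_{L^2}\lesssim a,\qquad\|u\|_{\mathcal H^{-1/4}}\lesssim2^{-j/4}a.$$

A level-$l$ step function $\psi$ satisfies $\|\psi\|_{\mathcal H^{1/4}}\lesssim2^{l/4}\|\psi\|_{L^2}$. By duality, $\|\Pi_lu\|_{L^2}\lesssim2^{-(j-l)/4}a$.

Take $l=\lceil(j+m)/2\rceil$ and use $c=\Pi_lc+O(2^{-l\theta})$. Then

$$\|\Delta_m(cu)\|_{L^2(Q)}\le\|\Pi_l(cu)\|_{L^2(Q)}\lesssim\big(2^{-(j-l)/4}+2^{-l\theta}\big)a\lesssim2^{-2\beta(j-m)}a.$$

The envelope $\sum_{m\le j}2^{\beta(j-m)}|\partial_x\Delta_mw_{j,k}|$ therefore satisfies (9). Add it to $g$. ∎

### B.4 Motion during one window

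Fix an outcome with $Z=z\in Q$ for which the conclusion of Lemma 3 holds. In this subsection and the next, constants may depend on the outcome. We suppress the argument $z$.

Call $k\in I_j$ *good* if $g^*_{j,k}(U_k)\le\epsilon$, and *bad* otherwise. There are $O(L_j\alpha_j^2)$ bad indices. For any set $J\subset I_j$ of this size, Cauchy–Schwarz and $\bar g\le1+\varphi(\bar g)$ give

$$\sum_{k\in J}\big\{|D_k|+L_j^{-1}(1+\bar g_{j,k})\big\}\lesssim\alpha_j^2. \tag{16}$$

Over the whole window,

$$\sum_{k\in I_j}\{|D_k|+L_j^{-1}\bar g_{j,k}\}\lesssim\alpha_j.$$

Let $k<k'$ be good, and put $r=(k'-k)/L_j+|U_{k'}-U_k|$. We claim that

$$|A_{j,k}(U_k)-A_{j,k'}(U_{k'})|\lesssim r. \tag{17}$$

To see this, insert $A_{j,k}(y)$ and $A_{j,k'}(y)$ and average over $|y-U_k|\le r$. By (11), the three resulting differences are bounded by multiples of $rMg_{j,k}(U_k)$, $r\mathcal Mg_{j,k}(U_k)$, and $rMg_{j,k'}(U_{k'})$.

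Also $|A_{j,k}|\le\bar g_{j,k}$, which is at most one at good indices. By (17), the values $A_{j,k}(U_k)$ at good indices are Lipschitz in the increasing parameter $k/L_j+\sum_{l<k}|D_l|$. Extend them to a sequence $\tilde A_k$ on $I_j$ with

$$|\tilde A_k|\le1,\qquad|\tilde A_{k+1}-\tilde A_k|\lesssim L_j^{-1}+|D_k|.$$

If there are no good indices, take $\tilde A=0$. For $k,k+1\in I_j$, define

$$\varepsilon_k=D_k+\frac{\tilde A_{k+1}-\tilde A_k}{f}-\frac{(v_k-S_jv_k)(U_k)}{N}.$$

If both indices are good, insert $A_{j,k+1}(U_k)$ and apply (11) and (12) to obtain

$$|\varepsilon_k|\lesssim g^*_{j,k+1}(U_{k+1})\,|D_k|+L_j^{-1}(g_{j,k}^2+b_{j,k})(U_k).$$

These terms sum to $O(\alpha_j^2)$. The remaining $|\varepsilon_k|$ sum to $O(\alpha_j^2)$ by (11) and (16).

Let $X_j$ be the mean of $U_k$ over $L_{j-1}<k\le L_j$. Then

$$X_{j+1}-X_j=\sum_k\chi_j(k)D_k,\qquad\max_{k\in I_j}|U_k-X_j|\lesssim\alpha_j.$$

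Multiply the definition of $\varepsilon_k$ by $\chi_j(k)$ and sum by parts. At bad indices, replace $\tilde A_k$ by $A_{j,k}(U_k)$ using (16). The result is

$$X_{j+1}-X_j=L_j^{-1}\sum_{k\in I_j}w_{j,k}(U_k)+O(\alpha_j^2). \tag{18}$$

### B.5 Regrouping into martingale differences

Define the deterministic functions

$$W_m(z,x)=\sum_jL_j^{-1}\sum_{k\in I_j}\Delta_mw_{j,k}(z,x).$$

By (15), this series and its $x$-derivative converge in $L^1$. Each $W_m$ is constant on level-$m$ cubes and vanishes for $x\notin[-1,2]$. Moreover, $\Pi_{m-1}W_m=0$ for $m>j_0$. Jensen's inequality and (15) give

$$\sum_m\int_Q\int\varphi(|\partial_xW_m|)\,dx\,dz\lesssim\langle\varphi(g)\rangle<\infty. \tag{19}$$

Along the fixed outcome, put $p_{j,m}=L_j^{-1}\sum_{k\in I_j}\Delta_mw_{j,k}(U_k)$. Then $|p_{j,m}|\lesssim2^{-\beta|m-j|}\alpha_j$. For any real $y$, use $Mg$ at good indices and (16) at bad indices to obtain

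$$\Big|p_{j,m}-L_j^{-1}\sum_{k\in I_j}\Delta_mw_{j,k}(y)\Big|\lesssim2^{-\beta|m-j|}\Big(\alpha_j\max_{k\in I_j}|U_k-y|+\alpha_j^2\Big). \tag{20}$$

The sequence $\bar\alpha_m=\sum_j2^{-\beta|m-j|/2}\alpha_j$ is square summable. Set

$$\hat X_m=X_m+\sum_{j\ge m}\sum_{l<m}p_{j,l}-\sum_{j<m}\sum_{l\ge m}p_{j,l}.$$

Then $|\hat X_m-X_m|\lesssim\bar\alpha_m$, and (18) gives

$$\hat X_{m+1}-\hat X_m=\sum_jp_{j,m}+O(\alpha_m^2).$$

Adding the displacements over the windows between $j$ and $m$ shows that $\max_{k\in I_j}|U_k-\hat X_m|\lesssim2^{\beta|m-j|/2}\bar\alpha_m$. Applying (20) with $y=\hat X_m$ now gives

$$\hat X_{m+1}=\hat X_m+W_m(z,\hat X_m)+O(\bar\alpha_m^2). \tag{21}$$

### B.6 Stability under summable errors

The errors in (21) are not adapted to the dyadic filtration, so the martingale convergence theorem does not apply directly.

**Lemma 6.** *For almost every $z\in Q$, every bounded real sequence with*

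$$\sum_m|x_{m+1}-x_m-W_m(z,x_m)|<\infty$$

*converges.*

*Proof.* Regard $z$ as uniformly distributed on $Q$.

We first truncate the derivatives. On each level-$(m-1)$ cube, set $V_m'(z,x)=\partial_xW_m(z,x)$ if the maximum of $|\partial_xW_m(\cdot,x)|$ over that cube is at most $1/2$. Set it to zero otherwise, and let $V_m=\int_{-\infty}^xV_m'$. Then $|V_m'|\le1/2$, and we may choose versions with $\Pi_{m-1}V_m'=0$ for every $x$. By (19),

$$\sum_m\mathbb E\sup_x|W_m-V_m|<\infty,\qquad\epsilon_n:=\sum_{m\ge n}\mathbb E\int(V_m')^2\,dx\to0.$$

We may therefore replace $W_m$ by $V_m$.

Fix $n>j_0$. Define increasing bi-Lipschitz maps by $\Psi_n(y)=y$ and $\Psi_{m+1}=\Psi_m+V_m(z,\Psi_m)$. For every $y$, both $\Psi_m(y)$ and

$$J_m(y)=\prod_{l=n}^{m-1}\{1+V_l'(z,\Psi_l(y))\}$$

are martingales. Also $J_m=\partial_y\Psi_m$ almost everywhere. Since $V_m^2\le3\int(V_m')^2\,dx$, Doob's inequality gives

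$$\mathbb E\sup_m|\Psi_m(y)-y|^2\le12\epsilon_n. \tag{22}$$

Let $\tau(y)$ be the first index at which $J_m(y)\notin[1/2,3/2]$. Orthogonality of martingale increments and the substitution $x=\Psi_l(y)$ give

$$\mathbb E\int(J_{m\wedge\tau}-1)^2\,dy\le\frac32\sum_{l\ge n}\mathbb E\int J_l\,V_l'(z,\Psi_l)^2\,dy=\frac32\epsilon_n.$$

Hence the set $E_n(z)=\{y:\tau(y)<\infty\}$ has expected length at most $6\epsilon_n$. Outside this one set, all the derivatives $J_m$ are at least $1/2$.

Pass to a subsequence of $n$ along which $\epsilon_n$ is summable. For almost every $z$, we then have $|E_n(z)|\to0$ and, by (22), $\sup_m|\Psi_m(y)-y|\to0$ for every rational $y$. Monotonicity makes the latter convergence locally uniform in $y$.

Fix such a $z$ and a bounded sequence $x_m$ with absolutely summable errors $\zeta_m=x_{m+1}-x_m-V_m(z,x_m)$. Put $y_m=\Psi_m^{-1}(x_m)$. Then

$$\Psi_{m+1}(y_{m+1})-\Psi_{m+1}(y_m)=\zeta_m.$$

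Thus the interval between $y_m$ and $y_{m+1}$ has length at most $2|\zeta_m|$ outside $E_n(z)$. These intervals cover the interval between $y_n=x_n$ and any later $y_m$. Therefore

$$|y_m-x_n|\le|E_n(z)|+2\sum_{l\ge n}|\zeta_l|.$$

Since $x_m=\Psi_m(y_m)$, it follows that $\sup_{m\ge n}|x_m-x_n|\to0$ along the subsequence. The sequence is Cauchy. ∎

### B.7 Identification of the limit

By (21) and Lemma 6, $\hat X_m$ converges almost surely on $\{Z\in Q\}$. Since $\bar\alpha_m\to0$, so do $X_m$ and $U_k$. Call the limit $U_\infty$.

Proposition 1(b) applies to every subset of $Q$ of positive measure. Hence $U_\infty$ is uniform given $Z=z$, for almost every $z\in Q$.

For such a $z$, let $\gamma$ be either $\limsup_kF^{(k)}_z$ or $\liminf_kF^{(k)}_z$. This function is nondecreasing, and $\gamma(T)$ is conditionally uniform. Consequently,

$$F_z(t)\le\mathbb P(\gamma(T)\le\gamma(t)\mid z)=\gamma(t),$$

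$$1-F_z(t)\le\mathbb P(\gamma(T)\ge\gamma(t)\mid z)=1-\gamma(t).$$

Thus $F^{(k)}_z(t)\to F_z(t)$ for every $t$. By A.2, $F_z$ is continuous, so the convergence is uniform. ∎

## C Censoring and finite samples

### C.1 Proof of Theorem 2

Theorem 1 gives $\Phi^{(k)}_z\to\Phi_z$ uniformly for almost every $z$. Fix such a $z$, and put

$$a(u)=1-\Phi_z(u)+\Phi_z(-u)=\mathbb P(Y>u\mid z).$$

Define $a^{(k)}$ in the same way from $\Phi^{(k)}_z$. On $[0,\tau]$, the function $1/a$ is bounded and monotone, and $1/a^{(k)}\to1/a$ uniformly. Write

$$\int_0^t\frac{d\Phi^{(k)}_z}{a^{(k)}}-\int_0^t\frac{d\Phi_z}{a}=\int_0^t\Big(\frac1{a^{(k)}}-\frac1a\Big)d\Phi^{(k)}_z+\int_0^t\frac{d(\Phi^{(k)}_z-\Phi_z)}{a}.$$

Both terms tend to zero uniformly for $t\le\tau$, the second by integration by parts. By A.1 and continuity, $\int_0^td\Phi_z/a=-\log(1-F_z(t))$. ∎

### C.2 Proof of Theorem 3

We first show by induction that, for each fixed $k$,

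$$\epsilon_{k,n}=\sup_{z\in\operatorname{supp}\mu}\ \sup_t|\hat F^{(k)}_z(t)-F^{(k)}_z(t)|\to0\quad\text{almost surely}.$$

Let $\tilde H_z$ be the kernel-weighted empirical CDF of the independent values $F^{(k)}_{Z_i}(T_i)$. The weighted Glivenko–Cantelli theorem, the Lipschitz continuity of $K$, and compactness give $\sup_{z,x}|\tilde H_z-H^{(k)}_z|\to0$. Monotonicity gives

$$\tilde H_z(x-\epsilon_{k,n})\le\hat H^{(k)}_z(x)\le\tilde H_z(x+\epsilon_{k,n}).$$

The measures $dH^{(k)}_z$ are dominated by a common multiple of the atomless law of $U_k$. The maps $H^{(k)}_z$ are therefore uniformly equicontinuous. Hence $\epsilon_{k,n}\to0$ implies $\epsilon_{k+1,n}\to0$.

The excess Brier risk of the $k$th iterate is

$$\mathcal R_k=\iint(\hat F^{(k)}_z(t)-F_z(t))^2p(t)\,dt\,\mu(dz).$$

The score lies in $[0,1]$. Hoeffding's inequality and a union bound give

$$\mathcal R_{\hat k}\le\min_{k\le n}\mathcal R_k+O_p\big(\sqrt{\log n/n}\big).$$

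The minimum tends to zero by the first part of the proof and Theorem 1.

Every subsequence therefore has a further subsequence along which, almost surely and for almost every $z$, $\hat F^{(\hat k)}_z(t)\to F_z(t)$ for almost every $t$. Monotonicity and the continuity of $F_z$ make this convergence uniform in $t$. Dominated convergence in $z$ completes the proof. ∎
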